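\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\rav}{\stackrel{\triangle}{=}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\VV}{\mathfrak{V}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the necessity\\ of a limiting co-state arc\\ for weakly uniformly overtaking optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Khlopin's theorem on the Bolza-type infinite horizon problem with free right end: every weakly uniformly overtaking optimal process satisfies the maximum principle with a co-state arc that is a limit of arcs vanishing at large times. The dynamics and the integrand are continuously differentiable in the state, with locally integrable bounds, and the dynamics grows sublinearly. The initial cost is locally Lipschitz and the initial set is closed. Nothing is assumed about asymptotic behaviour, and the abnormal case is included. The proof trades a variation of the control for a shift of the initial state and then applies Fermat's rule to a function of finitely many variables. It needs no metric on controls, no Ekeland principle, and no finite-horizon maximum principle.
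\end{abstract}

{\bf 49K15; 49J52}

\bigskip

Halkin \cite{Halkin} proved the Pontryagin Maximum Principle (PMP) for a general infinite horizon problem. His relations contain no boundary condition at infinity, so they usually have too many solutions. Under asymptotic assumptions the missing condition is supplied by an explicit formula for the co-state arc \cite{AC,AK,AV}. Seierstad \cite{Sei} proposed to look for this arc among the limits of arcs that vanish at large times.

Khlopin showed that a condition of the latter kind is necessary for weakly uniformly overtaking optimality without any asymptotic assumptions. He treated a fixed initial state in \cite{K13} and the Bolza-type problem in \cite[Theorem~2.1]{K15}. The proof in \cite{K15} builds a special metric on controls from estimates for the state--adjoint system on the whole half-line. On each of the growing intervals $[0,\tau_n]$ it applies the Ekeland principle in this metric and then the nonsmooth finite-horizon PMP. The resulting extremals are run backward from $\tau_n$ under the optimal control, and three lemmas on the metric justify these steps. The same scheme is used in \cite{KHam}.

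Later papers use the stability of subdifferentials. The short argument in \cite{K17} concerns overtaking optimality. It assumes that the gradients of the cost in the initial state are uniformly bounded, and it relies on the finite-horizon PMP. The paper \cite{K23} covers weakly overtaking optimality, in part by a reduction to finite-dimensional problems, and places the initial co-state in the convex hull of the limiting gradients. Its Theorem~4.6 avoids the convex hull for overtaking optimality under an epi-convergence hypothesis. For the uniform criteria, its Remark~7 refers back to \cite{K15}.

This paper gives an elementary proof of \cite[Theorem~2.1]{K15} together with its refinement \cite[Proposition~2.1]{K15}. The main point is to make the backward run \emph{before} optimizing, and from a \emph{fixed} time. A mixture of finitely many variations of the control then acts on the cost as a smooth shift of the initial state plus a smooth correction, and neither depends on the horizon. The horizon enters the first-order conditions through a single vector, which can be normalized. Hence no estimate uniform in the horizon is needed.

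The separate devices are known. The backward run, and the description of limiting arcs by gradients of the cost, come from \cite{K13,K15}. Mixtures of controls and their approximation by fast switching go back to Gamkrelidze \cite{Gam} and Warga \cite{Warga}; for proofs of the finite-horizon PMP through finite families of controls, see \cite{AM,Ioffe}. Finite-dimensional problems are joined by the finite intersection property in \cite{DO}; see also \cite{Kor}. The quadratic penalty followed by normalization of multipliers is in the spirit of McShane \cite{McS}. Beyond basic analysis we use only three textbook facts, stated in Section~\ref{sec:pmp}.

\section{Problem statement and assumptions}
\label{sec:problem}

Let $\TT\rav[0,\infty)$ and $\XX\rav\RR^m$. The problem is
\begin{subequations}\label{problem}
\begin{gather}
\text{Minimize } l(b)+\int_0^\infty f_0(x,u,t)\,dt\\
\text{subject to } \dot x=f(x,u,t),\quad u\in U(t),\quad x(0)=b\in\CC .
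\end{gather}
\end{subequations}
The sets $U(t)$ lie in a finite-dimensional Euclidean space $\mathbb U$, and $U$ has a Borel graph. The set $\UU$ of admissible controls consists of the measurable, locally bounded functions $u$ with $u(t)\in U(t)$ a.e. A set or function of $(t,u)$ is called measurable if it is measurable for the product of the Lebesgue $\sigma$-algebra of $\TT$ and the Borel $\sigma$-algebra of $\mathbb U$.

Put $F\rav(f,f_0)$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] $\CC\subset\XX$ is closed and $l:\XX\to\RR$ is locally Lipschitz;
\item[(A2)] $F$ is measurable in $(t,u)$ and continuously differentiable in $x$;
\item[(A3)] for each $u\in\UU$ there is $c\in L^1_{loc}(\TT)$ with $\|f(x,u(t),t)\|\le c(t)(1+\|x\|)$ for a.e.\ $t$ and all $x$;
\item[(A4)] for each $u\in\UU$ and each ball in $\XX$, the norms of $F(x,u(t),t)$ and $\frac{\partial F}{\partial x}(x,u(t),t)$ are bounded on this ball by a locally integrable function of $t$.
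\end{itemize}
Every pair $(b,u)\in\XX\times\UU$ then generates a unique trajectory $x(b,u;\cdot)$ on $\TT$ and a finite cost
\[
J(b,u;T)\rav\int_0^T f_0\big(x(b,u;t),u(t),t\big)\,dt .
\]
We also regard $F$ as a function of $y\in\XX\times\RR$ that ignores the last coordinate. Thus $y=\big(x(b,u;\cdot),J(b,u;\cdot)\big)$ solves $\dot y=F(y,u(t),t)$, $y(0)=(b,0)$.

Fix an increasing sequence $\tau$ of times $\tau_n\to\infty$.

\begin{definition}\label{def:opt}
A process $(b^*,u^*)\in\CC\times\UU$ is \emph{uniformly $\tau$-overtaking optimal} if
\begin{equation}\label{eps}
\varepsilon_n\rav l(b^*)+J(b^*,u^*;\tau_n)-\inf_{(b,u)\in\CC\times\UU}\big(l(b)+J(b,u;\tau_n)\big)\to0 .
\end{equation}
It is \emph{weakly uniformly overtaking optimal} if this holds for some such sequence $\tau$.
\end{definition}

\begin{remark}
This is the setting of \cite{K15}, with two points made explicit. First, Definition~2 in the arXiv text of \cite{K15} is printed as $\liminf\varepsilon_n\ge0$, which every process satisfies. The condition used in Step~2 of the proof there is \eqref{eps}; compare \cite[Definition~1]{KHam}. Second, (A4) is not listed in \cite[Sect.~1]{K15}, but Step~1 of that proof takes the state--adjoint system to be integrally bounded on bounded sets. This gives (A4) for $f$ and $\partial F/\partial x$, and then for $f_0$ because $J$ is finite.

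The further hypotheses of \cite{K15} are not needed here: closedness of $U(t)$, lower semicontinuity of $f_0$ in $u$, and local Lipschitz continuity of $\partial F/\partial x$ in $x$.
\end{remark}

From now on $(b^*,u^*)$ satisfies \eqref{eps}, and $x^*\rav x(b^*,u^*;\cdot)$.

\section{PMP relations and limiting solutions}
\label{sec:pmp}

We write $\partial_Ll(b)$ for the limiting subdifferential and $N_L^{\CC}(b)$ for the limiting normal cone. They consist of the limits of proximal subgradients of $l$, respectively proximal normals to $\CC$, taken at points tending to $b$. The three facts we use are the following.

\begin{itemize}
\item[(F1)] \emph{Smooth dependence on initial data} \cite[Sect.~2.5]{ATF}. Let $a(y,t)$ be measurable in $t$ and $C^1$ in $y\in\RR^d$. Let $a$ and $\partial a/\partial y$ be bounded on each ball by a locally integrable function of $t$, and let all solutions of $\dot y=a(y,t)$ extend to $\TT$. Then, for $s,t\in\TT$, the map $y(s)\mapsto y(t)$ is $C^1$, and its derivative solves the variational equation in $t$. Parameters are covered by treating them as constant coordinates.

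\item[(F2)] \emph{Fermat's rule} \cite[6.6, 8.7, 8.8, 8.15, 9.13]{RW}. Assume (A1). If $g$ is $C^1$ and $b$ minimizes $l+g$ on $\CC$, then $-\nabla g(b)\in\partial_Ll(b)+N_L^{\CC}(b)$. Moreover, $\partial_Ll$ is locally bounded, and $\partial_Ll$ and $N_L^{\CC}$ have closed graphs. Consequently, the set
\[
\Gamma\rav\big\{(b,p,\lambda)\,\big|\,b\in\CC,\ \lambda\ge0,\ p\in\lambda\partial_Ll(b)+N_L^{\CC}(b)\big\}
\]
is closed.

\item[(F3)] \emph{Measurable selection} \cite[Theorems III.22, III.23]{CV}. The projection $D$ of a measurable set $E\subset\TT\times\mathbb U$ to $\TT$ is Lebesgue measurable, and $E$ contains the graph of a measurable function defined on $D$.
\end{itemize}

Set $H(x,u,\psi,\lambda,t)\rav\psi f(x,u,t)-\lambda f_0(x,u,t)$, where $\psi$ is a row vector. For the control $u^*$ and a constant $\lambda\ge0$, the PMP relations are
\begin{subequations}
\begin{align}
\dot x(t)&=f\big(x(t),u^*(t),t\big),\label{state}\\
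-\dot\psi(t)&=\frac{\partial H}{\partial x}\big(x(t),u^*(t),\psi(t),\lambda,t\big),\label{adj}\\
\sup_{v\in U(t)}H\big(x(t),v,\psi(t),\lambda,t\big)&=H\big(x(t),u^*(t),\psi(t),\lambda,t\big),\label{max}\\
\|\psi(0)\|+\lambda&=1.\label{norm}
\end{align}
\end{subequations}
The first three are required for a.e.\ $t\in\TT$.

\begin{definition}[{\cite{K15}}]\label{def:lim}
A solution $(x^*,\psi^*,\lambda^*)$ of \eqref{state}--\eqref{norm} is \emph{$\tau$-limiting} if it is the pointwise limit of solutions $(x_j,\psi_j,\lambda_j)$ of \eqref{state}--\eqref{adj} with $\psi_j(\tau_{n_j})=0$, for some subsequence $(\tau_{n_j})$ of $\tau$.
\end{definition}

\begin{theorem}[Khlopin]\label{main}
Assume {\rm(A1)--(A4)}, and let $(b^*,u^*)$ be uniformly $\tau$-overtaking optimal in problem \eqref{problem}.

Then \eqref{state}--\eqref{norm} has a $\tau$-limiting solution $(x^*,\psi^*,\lambda^*)$ with
\begin{equation}\label{trans}
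\psi^*(0)\in\lambda^*\partial_Ll(b^*)+N_L^{\CC}(b^*).
\end{equation}
Moreover, the solutions in Definition~\ref{def:lim} can be chosen so that
\begin{equation}\label{exact}
J\big(x_j(0),u^*;\tau_{n_j}\big)-J\big(b^*,u^*;\tau_{n_j}\big)\to0 .
\end{equation}
\end{theorem}

The plan is as follows. Section~\ref{sec:formulae} describes a compact set $K$ of pairs $(\psi(0),\lambda)$ that have the required limiting property. In Section~\ref{sec:proof} we find a point of $K$ that satisfies \eqref{trans} and the integrated maximum condition for finitely many given controls. Compactness of $K$ then gives one point that serves all of them.

\section{Limiting formulae}
\label{sec:formulae}

Denote by $A(\xi;t)$ and $I(\xi;t)$ the derivatives of $x(\xi,u^*;t)$ and $J(\xi,u^*;t)$ in $\xi\in\XX$. By (F1) they are continuous in $\xi$, and along $x(\xi,u^*;\cdot)$
\[
\dot A=\frac{\partial f}{\partial x}A,\quad A(\xi;0)=\mathrm{Id},\qquad
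\dot I=\frac{\partial f_0}{\partial x}A,\quad I(\xi;0)=0 .
\]
So $A$ is invertible, and \eqref{adj} is equivalent to $\frac{d}{dt}(\psi A)=\lambda\dot I$. The solutions of \eqref{adj} along this trajectory are therefore given by the Cauchy formula
\begin{equation}\label{cauchy}
\psi(t)=\big(\psi(0)+\lambda I(\xi;t)\big)A^{-1}(\xi;t).
\end{equation}

Define
\[
J_n(\xi)\rav J(\xi,u^*;\tau_n)-J(b^*,u^*;\tau_n),\qquad
\mu_n(\xi)\rav\frac{\big(-I(\xi;\tau_n),\,1\big)}{1+\|I(\xi;\tau_n)\|},
\]
\[
K\rav\bigcap_{N\ge1}\operatorname{cl}\big\{\mu_n(\xi)\,\big|\,n\ge N,\ \|\xi-b^*\|+|J_n(\xi)|\le1/N\big\}.
\]
The set $K$ is compact, and its points $(p,\lambda)$ satisfy $\lambda\ge0$ and $\|p\|+\lambda=1$.

For any $\mu=(p,\lambda)\in\XX\times\RR$, let $\psi_\mu$ be the solution of \eqref{adj} along $x^*$ with $\psi_\mu(0)=p$, and put
\[
h(\mu,v,t)\rav H\big(x^*(t),v,\psi_\mu(t),\lambda,t\big)-H\big(x^*(t),u^*(t),\psi_\mu(t),\lambda,t\big).
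\]
This function is linear in $\mu$, and by (A2) it is measurable in $(t,v)$.

\begin{lemma}\label{lem:K}
Let $\mu=(p,\lambda)\in K$, and let $h(\mu,\cdot,t)\le0$ on $U(t)$ for a.e.\ $t$. Then $(x^*,\psi_\mu,\lambda)$ is a $\tau$-limiting solution of \eqref{state}--\eqref{norm}, with \eqref{exact}.
\end{lemma}

\begin{proof}
Relations \eqref{state}--\eqref{norm} are immediate. By the definition of $K$, there are indices $n_1<n_2<\dots$ and points $\xi_j\to b^*$ such that $J_{n_j}(\xi_j)\to0$ and $(p_j,\lambda_j)\rav\mu_{n_j}(\xi_j)\to\mu$. Let $(x_j,\psi_j,\lambda_j)$ solve \eqref{state}--\eqref{adj} with $x_j(0)=\xi_j$ and $\psi_j(0)=p_j$. Then \eqref{exact} holds. Since $p_j=-\lambda_jI(\xi_j;\tau_{n_j})$, formula \eqref{cauchy} gives $\psi_j(\tau_{n_j})=0$. For each fixed $t$, (F1) and \eqref{cauchy} give $x_j(t)\to x^*(t)$ and $\psi_j(t)\to\psi_\mu(t)$.
\end{proof}

\section{Proof of Theorem~\ref{main}}
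\label{sec:proof}

Let $\VV$ be the set of admissible controls that coincide with $u^*$ from some time on. For $v\in\VV$ put
\[
K_v\rav\Big\{\mu=(p,\lambda)\in K\,\Big|\,(b^*,p,\lambda)\in\Gamma,\ \int_0^\infty h(\mu,v(t),t)\,dt\le0\Big\}.
\]
The integrand vanishes for large $t$, so the integral is finite by (A4). It is linear in $\mu$, and $\Gamma$ is closed. Hence $K_v$ is compact.

Fix $v_1,\dots,v_k\in\VV$ and a time $T$ after which they all coincide with $u^*$. Steps~1 and~2 show that $K_{v_1}\cap\dots\cap K_{v_k}\ne\varnothing$.

\subsection{Step 1: Moving the variations to the initial state}

For $b\in\XX$ and $\alpha=(\alpha_1,\dots,\alpha_k)\in\RR^k$, set $v_0\rav u^*$ and $\alpha_0\rav1-\sum_{i=1}^k\alpha_i$. Let $y$ and $z$ solve
\begin{subequations}
\begin{align}
\dot y&=\sum_{i=0}^k\alpha_iF\big(y,v_i(t),t\big),& y(0)&=(b,0),\label{mix}\\
\dot z&=F\big(z,u^*(t),t\big),& z(T)&=y(T).\label{back}
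\end{align}
\end{subequations}
By (A3) and (A4), all solutions of these equations extend to $\TT$. Define
\[
\big(\xi(b,\alpha),\sigma(b,\alpha)\big)\rav z(0)\in\XX\times\RR .
\]
By (F1), the maps $\xi$ and $\sigma$ are $C^1$. For $\alpha=0$ we have $z=y$, so
\begin{equation}\label{zero}
\xi(b,0)=b,\qquad\sigma(b,0)=0 .
\end{equation}
For any $\alpha$, the two equations coincide after time $T$, so $y=z$ there. Comparing the last coordinates, we get
\begin{equation}\label{shift}
y_{m+1}(\theta)=\sigma(b,\alpha)+J\big(\xi(b,\alpha),u^*;\theta\big)\qquad\forall\,\theta\ge T .
\end{equation}

We claim that, for every $\mu=(p,\lambda)$ and $i=1,\dots,k$,
\begin{equation}\label{deriv}
p\,\frac{\partial\xi}{\partial\alpha_i}(b^*,0)-\lambda\,\frac{\partial\sigma}{\partial\alpha_i}(b^*,0)=\int_0^\infty h(\mu,v_i(t),t)\,dt .
\end{equation}
Let $\eta(t)$ be the derivative of $z(t)-y(t)$ in $\alpha_i$ at $(b^*,0)$, and let $B(t)$ be the matrix $\partial F/\partial y$ at $(x^*(t),u^*(t),t)$. Subtracting the variational equations of \eqref{mix} and \eqref{back} gives
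\[
\dot\eta=B\eta-\big(F(x^*,v_i,t)-F(x^*,u^*,t)\big),\qquad\eta(T)=0 .
\]
By \eqref{adj}, the row $P\rav(\psi_\mu,-\lambda)$ satisfies $\dot P=-PB$. Hence $\frac{d}{dt}(P\eta)=-h(\mu,v_i(t),t)$. Integration over $[0,T]$ shows that $P(0)\eta(0)$ equals the right side of \eqref{deriv}. It also equals the left side, since $y(0)$ does not depend on $\alpha$.

\subsection{Step 2: A finite-dimensional minimum}

Let $\Sigma\rav\{\alpha\in\RR^k\,|\,\alpha_1,\dots,\alpha_k\ge0,\ \alpha_1+\dots+\alpha_k\le1\}$. Take $n$ so large that $\tau_n\ge T$ and $\varepsilon_n<\infty$, and put
\[
\varphi_n(b,\alpha)\rav l(b)-l(b^*)+\sigma(b,\alpha)+J_n\big(\xi(b,\alpha)\big).
\]
For $\alpha\in\Sigma$, switching fast among $v_0,\dots,v_k$ gives admissible controls $w_j$ with $J(b,w_j;\tau_n)\to y_{m+1}(\tau_n)$ as $j\to\infty$ (Lemma~\ref{lem:switch} in Appendix~A). So \eqref{eps}, \eqref{shift} and \eqref{zero} yield
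\[
\varphi_n\ge-\varepsilon_n\ \text{ on }\ \CC\times\Sigma,\qquad\varphi_n(b^*,0)=0 .
\]
The continuous function
\begin{equation}\label{pen}
\varphi_n(b,\alpha)+\tfrac12\|b-b^*\|^2+\tfrac12\|\alpha\|^2
\end{equation}
is therefore coercive on the closed set $\CC\times\Sigma$ and attains its minimum there at some point $(b_n,\alpha^n)$. Comparison with $(b^*,0)$ gives
\[
-\varepsilon_n\le\varphi_n(b_n,\alpha^n)\le-\tfrac12\|b_n-b^*\|^2-\tfrac12\|\alpha^n\|^2 .
\]
Thus $(b_n,\alpha^n)\to(b^*,0)$ and $\varphi_n(b_n,\alpha^n)\to0$. By \eqref{zero} and the continuity of $l,\xi,\sigma$, the points $\xi_n\rav\xi(b_n,\alpha^n)$ satisfy $\xi_n\to b^*$ and $J_n(\xi_n)\to0$. Hence, along a subsequence, the bounded vectors $(p_n,\lambda_n)\rav\mu_n(\xi_n)$ converge to a point $\mu=(p,\lambda)\in K$.

Now write the first-order conditions for \eqref{pen} at $(b_n,\alpha^n)$. In $b$ we use (F2). For large $n$ we have $\sum_{i=1}^k\alpha_i^n<1$, so each $\alpha_i$ can be increased within $\Sigma$, and the derivative of \eqref{pen} in $\alpha_i$ is nonnegative. Multiply these conditions by $\lambda_n>0$ and use $\lambda_n\nabla J_n(\xi_n)=-p_n$. With all derivatives taken at $(b_n,\alpha^n)$, we obtain
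\begin{subequations}
\begin{align}
p_n\frac{\partial\xi}{\partial b}-\lambda_n\frac{\partial\sigma}{\partial b}-\lambda_n(b_n-b^*)&\in\lambda_n\partial_Ll(b_n)+N_L^{\CC}(b_n),\label{fb}\\
p_n\frac{\partial\xi}{\partial\alpha_i}-\lambda_n\frac{\partial\sigma}{\partial\alpha_i}&\le\lambda_n\alpha^n_i,\qquad i=1,\dots,k.\label{fa}
\end{align}
\end{subequations}
The maps $\xi$ and $\sigma$ are $C^1$ and do not depend on $n$, so we can pass to the limit. By \eqref{zero}, the left side of \eqref{fb} tends to $p$. Since $\Gamma$ is closed, $(b^*,p,\lambda)\in\Gamma$. By \eqref{deriv}, the limit of \eqref{fa} is $\int_0^\infty h(\mu,v_i(t),t)\,dt\le0$. Thus $\mu\in K_{v_1}\cap\dots\cap K_{v_k}$.

\subsection{Step 3: The maximum condition}

The compact sets $K_v$, $v\in\VV$, have the finite intersection property. So they have a common point $\mu^*=(p^*,\lambda^*)$.

For a positive integer $N$, apply (F3) to the measurable set
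\[
E_N\rav\big\{(t,v)\,\big|\,0\le t\le N,\ v\in U(t),\ \|v\|\le N,\ h(\mu^*,v,t)>0\big\}.
\]
We get a measurable selection on its projection $D_N$. Extended by $u^*$ outside $D_N$, it becomes a control $v\in\VV$. The function $h(\mu^*,v(t),t)$ is positive on $D_N$ and zero elsewhere, while its integral is nonpositive because $\mu^*\in K_v$. Hence $D_N$ has measure zero.

For $t$ outside the null set $\bigcup_ND_N$, we have $h(\mu^*,\cdot,t)\le0$ on $U(t)$. By Lemma~\ref{lem:K}, $(x^*,\psi_{\mu^*},\lambda^*)$ is a $\tau$-limiting solution, with \eqref{exact}. The inclusion $(b^*,p^*,\lambda^*)\in\Gamma$ is \eqref{trans}. This proves Theorem~\ref{main}.\hfill$\Box$

\begin{remark}
Optimality was used only against the controls $w_j$, which equal $u^*$ after time $T$. So the theorem remains true if \eqref{eps} is required only for each fixed $T$ separately, with the infimum restricted to controls that equal $u^*$ after $T$.
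\end{remark}

\section*{Appendix A: fast switching}

The following lemma is classical \cite{Gam,Warga}. We include its proof.

\begin{lemma}\label{lem:switch}
Let $v_0,\dots,v_k\in\UU$, $b\in\XX$ and $\alpha\in\Sigma$, and let $y$ solve \eqref{mix}. Then there are controls $w_j\in\UU$ with $w_j(t)\in\{v_0(t),\dots,v_k(t)\}$ such that the functions $y^j\rav\big(x(b,w_j;\cdot),J(b,w_j;\cdot)\big)$ converge to $y$ uniformly on every interval $[0,\theta]$.
\end{lemma}

\begin{proof}
Split $[0,1)$ into intervals of lengths $\alpha_0,\dots,\alpha_k$. Let $\chi_0,\dots,\chi_k$ be their indicator functions, extended with period $1$. Set $w_j(t)\rav v_i(t)$ whenever $\chi_i(jt)=1$. Clearly $w_j\in\UU$.

By (A3) for $v_0,\dots,v_k$ and Gronwall's inequality, the $\XX$-components of $y$ and of all $y^j$ stay in one ball on $[0,\theta]$. By (A4), the maps $F(\cdot,v_i(t),t)$ have a common Lipschitz constant $L(t)$ on this ball, with $L\in L^1[0,\theta]$. Hence, for $t\le\theta$,
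\[
\|y^j(t)-y(t)\|\le\|r_j(t)\|+\int_0^tL(s)\,\|y^j(s)-y(s)\|\,ds,
\]
where
\[
r_j(t)\rav\sum_{i=0}^k\int_0^t\big(\chi_i(js)-\alpha_i\big)F\big(y(s),v_i(s),s\big)\,ds .
\]
If $g$ is the indicator of an interval, then $\big|\int_0^t(\chi_i(js)-\alpha_i)g(s)\,ds\big|\le1/j$. Step functions are dense in $L^1[0,\theta]$ and $|\chi_i-\alpha_i|\le1$, so this integral tends to zero uniformly in $t\le\theta$ for every integrable $g$. Thus $r_j\to0$ uniformly on $[0,\theta]$, and Gronwall's inequality finishes the proof.
\end{proof}

\end{document}
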